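# The Cost of Delayed Responses in Bandit Problems: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Summary

Patients arrive one per period, and the response to treatment is a geometric lifetime which is seen only as it unfolds. The cost of delay is the amount by which the Bayes value of this bandit falls short of its value with immediate responses. When mean lifetimes are of order $M$, about $M$ responses are outstanding at any time. The cost is nevertheless equivalent to the lifetimes of only about $\sqrt M$ patients. With one unknown arm and one arm of known mean $\kappa$, it is at most a constant times $(\kappa+1)^{3/2}$, for every prior and every nonincreasing discount sequence. With $K$ independent arms and discount factor $1-1/H$, its worst case is $M\min\{H,\sqrt{KM},M\}$, apart from logarithmic factors. This order is attained by screening the arms and then evaluating ordinary Gittins indices at cautious forecasts of the outstanding responses.

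## 1. Introduction

### 1.1. The Bandit with Delayed Responses

Eick (1985, 1988a) proposed the following model of a clinical trial, stated here for $K$ arms. At each time $t=0,1,\dots$ one patient is assigned to an arm $a_t$. Given $\theta=(\theta_1,\dots,\theta_K)$, lifetimes are independent. On arm $i$ they have mass function $(1-\theta_i)\theta_i^x$, $x=0,1,\dots$, and mean $m_i=\theta_i/(1-\theta_i)$. The $\theta_i$ have independent priors with $Em_i<\infty$.

A *delayed strategy* sees the earlier lifetimes censored at the current time. Its data on arm $i$ are summarized by the number $s_i$ of patient-periods survived, the number $f_i$ of deaths, and the number $p_i$ of patients still alive. These last patients form the *information bank*, which is initially empty. An *immediate strategy* sees all earlier lifetimes in full.

Throughout, the discount sequence $A=(\alpha_1,\alpha_2,\dots)$ is nonincreasing and summable, with $\alpha_1=1$. It is *geometric* if $\alpha_j=(1-1/H)^{j-1}$, and *uniform* if it consists of $H$ ones followed by zeros. The worth of a strategy is

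$$W=E\sum_{t\ge0}\alpha_{t+1}m_{a_t}.$$

Let $V$ and $V^\circ$ be the suprema of $W$ over delayed and immediate strategies, respectively. The *cost of delay* is $V^\circ-V\ge0$. It measures how much of the benefit promised by classical bandit theory is lost in a survival trial.

For geometric $A$ the immediate problem is solved by the index theorem of Gittins and Jones (1974). The delayed problem is much harder. Eick's description of optimal strategies by thresholds assumes $\alpha_j\ge\sum_{l>j}\alpha_l$, which for geometric discounting means $H\le2$. Eick (1988b) and Caro and Yoo (2010) study indices which take outstanding responses into account. Hardwick, Oehmke and Stout (2006) find numerically, in a related model, that even long delays cost little. Guha, Munagala and Pál (2010) and Guha (2026) obtain multiplicative approximations for Bayesian bandits with delay.

The closest additive result is the queue method of Joulani, György and Szepesvári (2013). For a fixed delay $d$ it imitates any immediate strategy at a cost of order $Kd$ selections. Lancewicki et al. (2021) show that an upper confidence index applied directly to the available data can indeed lose order $Kd$. They avoid the factor $K$ by successive elimination. Schlisselberg et al. (2024) treat responses which are themselves the delays, and obtain a term linear in the mean delay. The upper bounds in these last two papers also contain a constant multiple of the undelayed regret bound, so they do not isolate $V^\circ-V$.

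### 1.2. Summary of Results

The letters $c$ and $C$ denote positive absolute constants which may change from line to line.

Section 2 treats Eick's original problem, with one arm of known mean $\kappa$. Theorem 2.1 gives

$$V^\circ-V\le C(\kappa+1)^{3/2},$$

with no dependence on the prior or the horizon.

Section 3 contains the main step for many arms. Suppose all means lie in $[1,M]$. Theorem 3.1 says that a delayed strategy can reproduce the allocation counts of any monotone index strategy, throughout the first $n\ge\max(K,M)$ patients, to within $CM\log^4n$ patients. There is no factor $K$. Corollary 3.5 gives the same result for Bernoulli responses with a fixed delay.

Theorems 4.1 and 4.4 together form the main result. For geometric discounting, the largest cost of delay over independent priors on $[1,M]$ is

$$M\min\{H,\sqrt{KM},M\}$$

up to powers of $\log(KMH)$, once the minimum exceeds an absolute constant. For general $A$ the cost is at most $KM^{3/2}$, up to logarithmic factors. Theorem 4.4 also shows that the bound of Section 2 has the correct order as $\kappa\to\infty$.

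## 2. One Unknown Arm

### 2.1. Pooled Lifetimes

The lifetimes completed by a given time are biased toward short ones. The following construction removes the bias. It is a discrete form of the total time on test of Epstein and Sobel (1953).

Give arm $i$ an infinite sequence of independent trials with success probability $\theta_i$. In each period the living patients on that arm, including any just treated, take the next unused trials in order of arrival. A patient dies upon drawing a failure. This realizes the model, and at each time the first $s_i+f_i$ trials have been observed.

Let $S_i(k)$ be the number of successes before the $k$th failure, with $S_i(0)=0$. Its increments, called *runs*, are independent and geometric with mean $m_i$ given $\theta$. A delayed strategy knows $S_i(0),\dots,S_i(f_i)$. An immediate strategy is realized on the same space by using the $k$th run as its $k$th lifetime on arm $i$.

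Write $n_i^\pi(t)$ for the number of selections of arm $i$ by $\pi$ before time $t$. Summation by parts gives

$$W(\pi)-W(\sigma)=\sum_{t\ge1}(\alpha_t-\alpha_{t+1})\,E\sum_i m_i\{n_i^\pi(t)-n_i^\sigma(t)\}.\tag{2.1}$$

### 2.2. A Bound for All Priors and Horizons

Let arm $x$ have unknown mean $m$, and let arm $y$ have a known distribution with mean $\kappa>0$. All counts in this subsection refer to $x$.

**Theorem 2.1.** For every immediate strategy $\pi$ there is a delayed strategy $\sigma$ such that, for all $\theta$ and $t$,

$$(m-\kappa)\,E_\theta\{n^\pi(t)-n^\sigma(t)\}\le C(\kappa+1)^{3/2}.\tag{2.2}$$

Consequently $V^\circ-V\le C(\kappa+1)^{3/2}$ for every prior and every $A$.

**Proof.** Simulate in advance any randomization and any lifetimes on $y$ used by $\pi$. The time $u_k\le\infty$ of its $(k+1)$st selection of $x$ is then determined by the first $k$ runs. In state $(s,f,p)$ at time $t$, let $\sigma$ select $x$ unless

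$$\text{(i) } t<u_f,\qquad\text{or}\qquad\text{(ii) } f\ge1\ \text{ and }\ p(\kappa-s/f)>(\kappa+1)^{3/2}.$$

Put $L=\kappa+1$ and $h=1-\theta=1/(m+1)$. Let $F(N)$ count the failures among the first $N$ trials, and define

$$\phi(N)=\Big(1-\frac{N}{LF(N)}\Big)^+,$$

with $\phi(N)=0$ if $F(N)=0$. With $N=s+f$, condition (ii) reads $p\phi(N)>\sqrt L$. The patients in the bank have distinct positive ages, so

$$p(p+1)/2\le N.\tag{2.3}$$

Doob's inequalities will be applied to the reversed martingale $F(N)/N-h$.

*Suppose $m<\kappa$.* Put $\delta=(\kappa-m)/L=1-1/(Lh)$. Consider the state at the last time before $t$ at which $\sigma$ selects $x$; if there is no such time, then $n^\sigma(t)-n^\pi(t)\le0$. Since (i) fails, $n^\pi(t)\ge f+1$, whereas $n^\sigma(t)=f+p+1$. Thus $n^\sigma(t)-n^\pi(t)\le p$.

Let $N^*$ be the last $N\ge1$ with $F(N)/N\le h(1-\delta/2)$, or $0$ if there is none. For $N>N^*$,

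$$\frac{N}{LF(N)}<\frac{1-\delta}{1-\delta/2}\le1-\frac\delta2 .$$

Since (ii) fails, this gives $p\le2\sqrt L/\delta$. For $N\le N^*$, (2.3) gives $p\le\sqrt{2N^*}$. Doob's inequality yields

$$P(N^*\ge z)\le \frac{4}{zh\delta^2}\le \frac{4L}{z\delta^2},$$

and hence $E\sqrt{N^*}\le4\sqrt L/\delta$. Therefore $E\{n^\sigma(t)-n^\pi(t)\}\le8\sqrt L/\delta$, which proves (2.2).

*Suppose $m>\kappa$.* Put $\rho=Lh$ and $\delta=1-\rho$, so that $m-\kappa=L\delta/\rho$. Let $B$ be the total number of times at which (ii) holds. If (i) holds at time $t'$, then $n^\pi(t'+1)\le f\le n^\sigma(t'+1)$. After the last such time before $t$, $\sigma$ omits $x$ only because of (ii). Thus $n^\pi(t)-n^\sigma(t)\le B$.

Let $z$ range over $1,2,4,\dots$, and put $\Phi_z=\max_{z\le N<2z}\phi(N)$. Since $N_{t+1}\ge N_t+p_t$ and $p_t\le N_t$, the sum of $p_t$ over times with $z\le N_t<2z$ is at most $3z$. Hence

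$$B\le L^{-1/2}\sum_t p_t\phi(N_t)\le3L^{-1/2}\sum_z z\Phi_z.\tag{2.4}$$

Let $Z_z=L\sup_{N\ge z}|F(N)/N-h|$. Because $\phi(N)\le(LF(N)/N-1)^+$,

$$\Phi_z\le(Z_z-\delta)^+\le\min(Z_z,\;Z_z^4/\delta^3).$$

Doob's inequalities give $EZ_z^2\le4\rho L/z$ and, for $z\ge L$,

$$EZ_z^4\le CL^4(zh+3z^2h^2)/z^4\le C\rho L^2/z^2 .$$

So the terms with $z>L/\delta^2$ contribute at most $C\rho L/\delta$ to $\sum_z zE\Phi_z$.

If $\rho\ge1/2$, the remaining terms contribute at most $\sum 2\sqrt{Lz}\le C\rho L/\delta$. If $\rho<1/2$, they have $z\le4L$ and $E\Phi_z\le P(F(2z)\ge1)\le2zh$, so they contribute at most $CL^2h=C\rho L$. In both cases (2.4) gives $EB\le C\rho\sqrt L/\delta$, which proves (2.2).

The final assertion follows from (2.1). □

## 3. Following an Index Strategy

### 3.1. Cautious Indices

From now on assume $1\le m_i\le M$ for all $i$. Fix an integer $n\ge\max(K,M,2)$ and put $\Lambda=\lceil c_0\log n\rceil$, where $c_0$ is a sufficiently large absolute constant.

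A *monotone index* for arm $i$ is a function $I_i(k,s)$ of the number $k$ of completed lifetimes and their sum $s$ which is nondecreasing in $s$. Nothing is assumed about its dependence on $k$. As in Weber (1992), pass to the running minimum

$$J_i(k)=\min_{0\le l\le k}I_i(l,S_i(l)).$$

Let $\pi$ be the immediate strategy which selects the arm with the largest $J_i(n_i^\pi(t))$. Here and below, ties go to the lowest-numbered arm. This strategy leaves an arm only when its running minimum has just decreased. Thus $I=J$ for every arm not currently selected, and $\pi$ always selects an arm of maximal index $I$.

After $k$ runs, forecast $S_i(k+j)$ by

$$\hat S_i(k,k+j)=\begin{cases}S_i(k)+\big\lceil \frac{S_i(k)}k\,(j-2\sqrt{j\Lambda})^+\big\rceil,&1\le j\le k,\\[2pt] S_i(k),&j>k.\end{cases}$$

The *cautious index* of an arm with $f_i$ deaths and bank size $p_i$ is

$$\hat J_i=\min\Big\{J_i(f_i),\ \min_{f_i<l\le f_i+p_i}I_i\big(l,\hat S_i(f_i,l)\big)\Big\}.$$

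Let $\sigma$ be the delayed strategy which selects the arm with the largest cautious index. Its discrepancy from $\pi$ is

$$\operatorname{dis}(t)=\sum_i\{n_i^\sigma(t)-n_i^\pi(t)\}^+ .$$

**Theorem 3.1.** For all monotone indices and all $\theta$ with means in $[1,M]$, with probability at least $1-1/n$,

$$\max_{t\le n}\operatorname{dis}(t)\le CM\Lambda^4 .$$

The proof uses three lemmas. Lemma 3.2 bounds the forecast error. Lemma 3.3 shows that a random walk cannot often come close to a boundary without crossing it, however irregular the boundary is. Lemma 3.4 deduces that caution holds back any one arm only briefly. The entire discrepancy is then charged to a single arm.

### 3.2. Proof of the Tracking Theorem

Assume $n\ge\Lambda$, since otherwise the theorem is trivial. Arm subscripts are omitted when one arm is considered.

A run $Y$ with mean $m\ge1$ satisfies $P(Y\ge my)\le2^{-y}$. Bernstein's inequality therefore gives

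$$P\{|S(k+j)-S(k)-jm|>mz\}\le2\exp\{-c\min(z^2/j,z)\}.\tag{3.1}$$

Let $G$ be the event that, for all arms and all $0\le k<k+j\le n$,

$$|S(k+j)-S(k)-jm|\le m\sqrt{\Lambda\max(j,\Lambda)}.\tag{3.2}$$

Then $P(G^c)\le2n^3e^{-c\Lambda}\le1/(2n)$.

**Lemma 3.2.** On $G$, $\hat S(k,k+j)\le S(k+j)$ whenever $k+j\le n$. If also $j\le k$, the difference is at most $4m\sqrt{\Lambda\max(j,\Lambda)}$.

**Proof.** If $j>k$ or $j\le4\Lambda$, the forecast is $S(k)$, and the claims follow from (3.2). Otherwise put $r=\sqrt{\Lambda/j}<1/2$. Both $S(k)/k$ and $\{S(k+j)-S(k)\}/j$ lie between $m(1-r)$ and $m(1+r)$. Now use

$$(1+r)(1-2r)\le1-r,\qquad(1+r)-(1-r)(1-2r)\le4r.$$

Rounding up does no harm because $S(k+j)$ is an integer. □

**Lemma 3.3.** Fix an arm, a function $g:\{0,1,\dots\}\to[0,\infty]$, and integers $D\ge m$ and $\ell\ge16\Lambda(D/m)^2$. Call $l\in\{1,\dots,n\}$ a *near miss* if

$$S(l')\ge g(l')\ \text{ for all } l'\le l,\qquad\text{and}\qquad S(l)<g(l)+D.$$

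The probability that $G$ holds and more than $2\Lambda+2$ of the blocks $(r\ell,(r+1)\ell]$, $r\ge0$, contain near misses is at most $2(3/4)^\Lambda$.

**Proof.** For $r\ge1$ put $U_r=S(r\ell)-S((r-1)\ell)$, and let $\mathcal F_r$ be generated by the first $(r-1)\ell$ runs. Define

$$\mathcal C_r=\{S(l)<g(l)\text{ for some }l\text{ in block }r\},$$

$$\mathcal N_r=\{S(l)<g(l)+D\text{ for some }l\text{ in block }r\}\cap\{U_r\ge\ell m-m\sqrt{\ell\Lambda}\}.$$

The mass function $q$ of $U_r$ is negative binomial. Put $x=2\sqrt{\Lambda/\ell}$, so that $x\le m/(2D)\le1/2$. For $v\ge\ell m(1-x)$,

$$\frac{q(v)}{q(v-1)}=\theta\,\frac{v+\ell-1}{v}\le\theta+\frac{1-\theta}{1-x}\le1+\frac{2x}m\le1+\frac1D.\tag{3.3}$$

If $u\ge\ell m-m\sqrt{\ell\Lambda}$, then $u-D\ge\ell m(1-x)$. Applying (3.3) $D$ times gives $q(u)\le e\,q(u-D)$.

Hold fixed $\mathcal F_r$ and the runs after the first $r\ell$; these are independent of $U_r$. If $\mathcal N_r$ occurs when $U_r=u$, then $\mathcal C_r$ occurs when $U_r=u-D$. Consequently

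$$P(\mathcal N_r\mid\mathcal F_r)\le e\,P(\mathcal C_r\mid\mathcal F_r).$$

It follows that the factor $(1+\frac13\mathbf 1_{\mathcal N_r})(1-\mathbf 1_{\mathcal C_r})$ has conditional mean at most $1$ given $\mathcal F_r$. It is $\mathcal F_{r+2}$-measurable. So the partial products over even $r$ form a nonnegative supermartingale starting at $1$, and so do those over odd $r$.

Suppose $G$ holds and more than $2\Lambda+2$ blocks contain near misses. Discard block $0$ and the last such block. At least $\Lambda$ of the remaining blocks have the same parity. For each of them $\mathcal N_r$ occurs, and no $\mathcal C_{r'}$ with $r'\le r$ occurs. One of the two supermartingales therefore reaches $(4/3)^\Lambda$. The maximal inequality completes the proof. □

Call a time $u<n$ *doubtful* for arm $i$ and level $\lambda$ if, at that time,

$$\hat J_i<\lambda\le J_i(n_i^\sigma(u)).$$

**Lemma 3.4.** With probability at least $1-1/n$, the event $G$ holds and, for every arm $i$ and every $\lambda\in\{J_i(0),\dots,J_i(n)\}$, there are at most $CM\Lambda^4$ doubtful times.

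**Proof.** First fix an arm and a deterministic $\lambda$. Put $g(l)=\min\{s:I(l,s)\ge\lambda\}$, with $\min\emptyset=\infty$. At a doubtful time $p\ge1$. Classify these times by the power of two $b\le n$ for which $b\le p<2b$.

On $G$, the number of times $u<n$ at which $p\ge b$ and $f$ lies in a given interval of $w$ integers is at most

$$1+3m\max(w,\Lambda)/b.\tag{3.4}$$

Indeed, each such period uses at least $b$ trials, and the first of them belongs to run $f+1$. By (3.2) the runs in question, together with their terminating failures, contain at most $3m\max(w,\Lambda)$ trials.

By (3.4), at most $Cm\Lambda$ times of class $b$ have $f<2b$. Consider a doubtful time of class $b$ with $f\ge2b$. Then $S(l')\ge g(l')$ for all $l'\le f+p$, while $\hat S(f,l)<g(l)$ for some $l\in(f,f+p]$. By Lemma 3.2, this $l$ is a near miss for

$$D=\big\lceil4m\sqrt{\Lambda\max(2b,\Lambda)}\big\rceil .$$

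Apply Lemma 3.3 with $\ell=\lceil16\Lambda(D/m)^2\rceil$. This satisfies

$$\max(2b,\Lambda)\le\ell\le C\Lambda^2\max(b,\Lambda).$$

Outside the exceptional event, $f$ lies in one of at most $2\Lambda+2$ intervals of $2\ell$ integers. By (3.4), class $b$ thus contains at most $Cm\Lambda^3\max(1,\Lambda/b)$ doubtful times. Summing over $b$ gives $Cm\Lambda^4$.

On $G$, $S_i(n)\le2n^2$. So every level in the statement is one of the deterministic values $I_i(k,s)$ with $k\le n$ and $s\le2n^2$. There are at most $6n^5$ triples $(i,b,\lambda)$, and $12n^5(3/4)^\Lambda\le1/(2n)$. □

**Proof of Theorem 3.1.** The argument resembles Graham's (1966) analysis of list scheduling, in which all idle time is charged to one chain of jobs.

Let $(i,k)$ stand for the $(k+1)$st selection of arm $i$. Order these pairs by decreasing $J_i(k)$, then by increasing $i$, then by increasing $k$. The first $t$ selections of $\pi$ form the set $\mathcal P$ of the first $t$ pairs in this order. The number of selections outside $\mathcal P$ made by $\sigma$ before time $t$ is $\operatorname{dis}(t)$.

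Work on the event of Lemma 3.4, and suppose $\operatorname{dis}(t)>0$. Some arm $i$ has $n_i^\sigma(t)<n_i^\pi(t)$, so $(i,n_i^\sigma(t))\in\mathcal P$. Put $\lambda=J_i(n_i^\sigma(t))$.

Suppose that at a time $u<t$, $\sigma$ selects a pair $(j,l)\notin\mathcal P$. Then $j\ne i$. The selection rule, Lemma 3.2 and monotonicity give

$$\hat J_i\le\hat J_j\le J_j(l)\le\lambda\le J_i(n_i^\sigma(u)).$$

If $\hat J_i=\lambda$, the first four terms are equal. The order on pairs then requires $i<j$, while the choice made by $\sigma$ requires $j<i$. Hence $\hat J_i<\lambda$. Every such $u$ is therefore doubtful for the same arm $i$ and the same level $\lambda$, and Lemma 3.4 applies. □

### 3.3. Fixed Delays and General Strategies

**Corollary 3.5.** Suppose instead that responses are Bernoulli with means in $[\eta,1-\eta]$, where $\eta>0$, and are revealed $d$ periods after treatment. Let $f_i$ and $p_i$ count revealed and outstanding responses, and let $S_i(k)$ be the sum of the first $k$ responses. Then Theorem 3.1 holds with $d$ in place of $M$ and with constants depending only on $\eta$.

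**Proof.** Only three estimates change. Hoeffding's inequality gives (3.2) with the required probability. In Lemma 3.3 take $\ell\ge16\Lambda(D/\eta)^2$. For $v-1\ge\ell m(1-x)$, (3.3) becomes

$$\frac{q(v)}{q(v-1)}=\frac{m(\ell-v+1)}{(1-m)v}\le1+\frac{2x}{\eta}\le1+\frac1D .$$

Finally, if $p\ge b$ then $f$ increases by at least $b$ within $d$ periods. So (3.4) is replaced by $d(1+w/b)$. □

For strategies without an index, the queue method of Joulani et al. (2013) can be applied to the runs. The next proposition, in which lifetimes are again geometric, records what it gives.

**Proposition 3.6.** For every immediate $\pi$ there is a delayed $\sigma$ such that, for every $\theta$ with means in $[1,M]$, $\max_{t\le n}\operatorname{dis}(t)\le KM\Lambda$ with probability at least $1-1/n$.

**Proof.** At time $u$, simulate $\pi$ until it first requests an incomplete run, and select the arm $i$ requested. At most $u$ runs are complete, so $n_i^\pi(u+1)\ge f_i+1$. Applying this at the last selection of $i$ before $t$ shows that $n_i^\sigma(t)-n_i^\pi(t)$ is at most the bank size at that selection. No bank size exceeds the longest lifetime among the first $n$ patients. That lifetime exceeds $M\Lambda$ with probability at most $n2^{-\Lambda}$. □

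## 4. The Cost of Delay with Many Arms

### 4.1. Upper Bounds

**Theorem 4.1.** Let the priors be independent, with $1\le m_i\le M$. Let $n\ge\max(K,M,2)$ satisfy $\sum_{j>n}\alpha_j\le1$.

(a) If $A$ is geometric, then

$$V^\circ-V\le CM\min\big\{H,\ \sqrt{KM}\,(\log n)^{5/2},\ M(\log n)^4\big\}.$$

Here one may take $n=\lceil\max(K,M,2,H^2)\rceil$.

(b) For every $A$,

$$V^\circ-V\le CKM^{3/2}(\log n)^{3/2}.$$

The strategy has two stages. The first discards clearly inferior arms by successive elimination (Even-Dar, Mannor and Mansour, 2006). It is quick because follow-up time initially grows quadratically. The second stage tracks an optimal immediate strategy on the remaining arms, where each discrepancy costs little.

Put $m^*=\max_im_i$. Since $\sum_j\alpha_j\le n+1$, an event of probability at most $1/n$ changes an expected discounted total by at most $2M$.

**Lemma 4.2.** For each integer $0\le\nu\le\Lambda$ there is a delayed procedure which stops at an almost surely finite time $T$ and names a set $\mathcal S$ of arms and a leader $i_0\in\mathcal S$. For every $\theta$ with means in $[1,M]$, with probability at least $1-1/n$:

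(i) $m^*-m_i\le6M2^{-\nu}$ for all $i\in\mathcal S$;

(ii) $m_i\le m_{i_0}$ for all $i\notin\mathcal S$;

(iii) $\sum_{t<T}(m^*-m_{a_t})\le CM(K\Lambda2^\nu+\nu\sqrt{KM\Lambda})$.

If $\nu=0$, then $T=0$.

**Proof.** For $\nu=0$ retain all arms. Otherwise use rounds $r=1,\dots,\nu$, starting with all arms active. In round $r$ put $k=4^r\Lambda$. Cycle through the active arms until, at the end of a cycle, each has at least $k$ deaths. Estimate $m_i$ by $S_i(k)/k$, and drop the arms whose estimates are more than $4M2^{-r}$ below the largest. The leader is an arm with the largest estimate in the final round.

By (3.1), except with probability $2K\nu e^{-c\Lambda}\le1/n$, every estimate in every round $r$ has error at most $M2^{-r}$. In that case a best arm is never dropped, and the survivors of round $r$ have mean at least $m^*-6M2^{-r}$. An arm dropped in round $r$ has mean below $m^*-2M2^{-r}$, while the leader has mean at least $m^*-2M2^{-\nu}$. This proves (i) and (ii).

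Suppose round $r$ has $a$ active arms and is unfinished after $2z$ cycles, where $z\ge2k$. Some arm still has fewer than $k$ deaths. Its bank was at least $z-k\ge z/2$ throughout the last $az$ periods. Hence

$$az^2/2\le S_i(k)+k\le3Mk.$$

The round therefore lasts at most $C(Kk+\sqrt{KMk})$ periods. Each period contributes at most $12M2^{-r}$ to the sum in (iii), so the round contributes at most $CM(K\Lambda2^r+\sqrt{KM\Lambda})$. Sum over $r$. □

Let $\mathcal D$ be the data at time $T$. The likelihood factorizes, so the arms remain independent given $\mathcal D$.

**Lemma 4.3.** Given $\mathcal D$, consider a new immediate bandit with arms $\mathcal S$, their posterior distributions, and discount sequence $A$. Its expected value is at least $V^\circ-2M$.

**Proof.** Put $\theta_i'=\theta_i$ for $i\in\mathcal S$. For $i\notin\mathcal S$, draw $\theta_i'$ independently from its posterior. Then $(\mathcal D,\theta')$ has the same law as $(\mathcal D,\theta)$.

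Run any immediate strategy $\tau$ for the original problem. Whenever it requests an arm $i\notin\mathcal S$, give it a simulated lifetime with parameter $\theta_i'$, and assign the actual patient to the leader. Since $\theta'$ has the original prior, the requested arms have expected discounted total $W(\tau)$ when scored with the means $m_i'$ belonging to $\theta'$.

With probability at least $1-1/n$, (ii) holds for $\theta'$. Each substitution then replaces $m_i'$ by $m_{i_0}=m_{i_0}'\ge m_i'$. The actual expected worth is thus at least $W(\tau)-2M$. □

**Proof of Theorem 4.1.** After screening, ignore further data on the first $T$ patients and restart the clock. Let $\pi$ be optimal for the bandit of Lemma 4.3. In (b), a strategy within $M$ of optimal suffices.

In (a), the index theorem (Gittins and Jones, 1974; Weber, 1992) says that any strategy which always selects an arm of maximal Gittins index is optimal. For an arm with prior $\mu$ this index is

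$$I(k,s)=\sup_\tau\frac{\int m(\theta)\,w_\tau(\theta)\,\theta^s(1-\theta)^k\,d\mu}{\int w_\tau(\theta)\,\theta^s(1-\theta)^k\,d\mu},\qquad w_\tau(\theta)=E_\theta\sum_{t<\tau}\alpha_{t+1},$$

where $\tau\ge1$ ranges over stopping times of the future lifetimes. Each ratio is an average of the increasing function $m(\theta)$. Raising $s$ by one reweights it by the increasing function $\theta$, which cannot lower it. So $I$ is monotone, and $\pi$ may be taken to be the strategy of Section 3.1.

Track $\pi$ by Theorem 3.1 in case (a), and by Proposition 3.6 in case (b). The discrepancy bound is $B=CM\Lambda^4$ or $B=KM\Lambda$, respectively. When this bound and Lemma 4.2(i) both hold,

$$\sum_im_i\{n_i^\pi(t)-n_i^\sigma(t)\}\le6M2^{-\nu}B\qquad(t\le n),$$

because both sets of counts sum to $t$. Apply (2.1) with $A$ truncated after $n$ terms. The exceptional events and the later patients contribute at most $CM$. By Lemma 4.3, the second stage, with its clock restarted, has expected worth at least $V^\circ-6M2^{-\nu}B-CM$.

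Now pass to the regret $E\sum_t\alpha_{t+1}(m^*-m_{a_t})$. Its terms are nonnegative and $A$ is nonincreasing, so postponing the second stage to time $T$ cannot increase its regret. Adding the regret of the first stage gives

$$V^\circ-V\le CM\big(K\Lambda2^\nu+\nu\sqrt{KM\Lambda}+2^{-\nu}B\big),\tag{4.1}$$

where the first two terms may be omitted when $\nu=0$.

For (b), choose $\nu$ with $2^\nu\le\sqrt M<2^{\nu+1}$.

For (a), the bound $MH$ is trivial, and $\nu=0$ gives $CM^2\Lambda^4$. If $K>M\Lambda^3$, this is at most $CM\sqrt{KM}\Lambda^{5/2}$. Otherwise choose $\nu$ with $2^\nu\le\sqrt{M\Lambda^3/K}<2^{\nu+1}$, and (4.1) gives the same bound. All these choices satisfy $\nu\le\Lambda$ when $c_0$ is large. □

### 4.2. Lower Bounds

**Theorem 4.4.** There are absolute constants $c>0$ and $Q_0$ such that the following hold for both geometric and uniform $A$.

(a) If $K\ge2$ and $Q=\min\{H,\sqrt{KM},M\}\ge Q_0$, there are independent priors with $m_i\in\{M/2,M\}$ for which $V^\circ-V\ge cMQ$.

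(b) In the setting of Theorem 2.1, if $H=\lceil\sqrt\kappa\,\rceil\ge Q_0$, there is a prior for which $V^\circ-V\ge c\kappa^{3/2}$.

**Proof.** Call an arm good if its mean is $M$, and bad if its mean is $M/2$. The failure probabilities are $h_1=1/(M+1)$ for a good arm and $h_0\in(h_1,2h_1]$ for a bad one. The Kullback–Leibler divergence of a bad trial from a good one is thus at most

$$\frac{(h_0-h_1)^2}{h_1(1-h_1)}\le\frac1M .$$

The first $T$ periods use at most $T^2$ trials in all. Also, $\alpha_j\ge1/e$ for $j\le H$.

(a) Let $2\le k\le K$. Make each of $k$ arms good with probability $1/k$, and make the other arms bad.

An immediate strategy can visit the $k$ arms cyclically, ending a visit as soon as its $j$ lifetimes total less than $M(3j/4-a)$. By (3.1) and a union bound over $j$, a sufficiently large absolute constant $a$ makes each visit to a good arm last forever with probability at least $1/2$. Again by (3.1), a visit to a bad arm has expected length at most $C$. So if some arm is good, the expected number of bad selections is at most $Ck$. If none is good, there is no regret. The immediate regret is therefore at most $CkM$.

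For a delayed strategy, use the averaging argument of Auer et al. (2002). Put $T=\lfloor\min(H,\sqrt{kM}/4)\rfloor$. Let $P_0$ and $P_i$ be the laws of the first $T$ periods when no arm is good and when only arm $i$ is good. The chain rule gives $\sum_{i\le k}\mathrm{KL}(P_0,P_i)\le T^2/M$. By the inequalities of Pinsker and Jensen,

$$\frac1k\sum_{i\le k}E_i\,n_i(T)\le\frac Tk+\frac{T^2}{\sqrt{2kM}}\le\frac{3T}4 .$$

Exactly one arm is good with probability at least $1/e$. Hence the delayed regret is at least $cMT$.

Take $k=\min(K,\lfloor\gamma Q\rfloor)$, where $\gamma<1$ is a constant. For $Q_0$ large in terms of $\gamma$, one has $k\ge2$ and $T\ge c\sqrt\gamma\,Q$. Thus $V^\circ-V\ge MQ(c\sqrt\gamma-C\gamma)$, and a small $\gamma$ proves (a).

(b) Put $M=4\kappa/3$, and let $x$ be good with probability $1/2$. An immediate strategy can sample $x$ for $\lceil\sqrt H\rceil$ periods and then keep to whichever arm appears better. By Chebyshev's inequality its regret is at most $CM\sqrt H$.

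For a delayed strategy, the two laws of the first $\lfloor\sqrt M/2\rfloor$ periods are within $1/2$ in total variation. Each of these patients receives the wrong arm with probability at least $1/4$. So the delayed regret is at least $cM^{3/2}$, which dominates $CM\sqrt H$ for large $\kappa$. □

## 5. Discussion

Delay greatly complicates the optimal strategy, but it changes the value much less than the size of the information bank suggests. With $K\le M$ arms and mean lifetimes of order $M$, about $M$ responses are outstanding, while the loss amounts to about $\sqrt{KM}$ patients. The strategy which achieves this uses only ordinary Gittins indices and applies at every discount factor. It does not require an exact index for the delayed problem to exist.

The two gains have different sources. The square root in $M$ comes from the constant hazard, which makes each period of follow-up informative. It fails for deterministic lifetimes, as the lower bounds of Schlisselberg et al. (2024) illustrate. The absence of a factor $K$ in Theorem 3.1 comes from monotonicity of the index, and Corollary 3.5 shows that it persists for fixed delays.

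Two questions remain open here. The powers of $\log n$ in Theorem 4.1 are not claimed to be best possible; in the setting of Theorem 2.1 no logarithm is needed. For uniform discounting the results determine the exponent of $M$, but place the dependence on $K$ only between $\sqrt K$ and $K$.

## REFERENCES

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R.E. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32:48–77.

Caro, F. and Yoo, O.S. (2010). Indexability of bandit problems with response delays. *Probab. Engrg. Inform. Sci.* 24:349–374.

Eick, S.G. (1985). Strategies for the two-armed bandit problem with delayed responses. Univ. of Minnesota Statistics Tech. Rep. No. 457.

Eick, S.G. (1988a). The two-armed bandit with delayed responses. *Ann. Statist.* 16:254–264.

Eick, S.G. (1988b). Gittins procedures for bandits with delayed responses. *J. R. Statist. Soc. B* 50:125–132.

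Epstein, B. and Sobel, M. (1953). Life testing. *J. Amer. Statist. Assoc.* 48:486–502.

Even-Dar, E., Mannor, S. and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.* 7:1079–1105.

Gittins, J.C. and Jones, D.M. (1974). A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics* (J. Gani et al., eds.), 241–266. North-Holland, Amsterdam.

Graham, R.L. (1966). Bounds for certain multiprocessing anomalies. *Bell System Tech. J.* 45:1563–1581.

Guha, S. (2026). Planned restlessness: delayed meta bandits with budgets. arXiv:2610.38955.

Guha, S., Munagala, K. and Pál, M. (2010). Multi-armed bandit problems with delayed feedback. arXiv:1011.1161.

Hardwick, J., Oehmke, R. and Stout, Q.F. (2006). New adaptive designs for delayed response models. *J. Statist. Plann. Inference* 136:1940–1955.

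Joulani, P., György, A. and Szepesvári, C. (2013). Online learning under delayed feedback. arXiv:1306.0686.

Lancewicki, T., Segal, S., Koren, T. and Mansour, Y. (2021). Stochastic multi-armed bandits with unrestricted delay distributions. arXiv:2106.02436.

Schlisselberg, O., Cohen, I., Lancewicki, T. and Mansour, Y. (2024). Delay as payoff in MAB. arXiv:2408.15158.

Weber, R. (1992). On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.* 2:1024–1033.
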